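\documentclass{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ct}{\tilde C}
\newcommand{\Ev}{\mathcal{E}}

\begin{document}

\title{Onset of Oscillations in the Multiscale Complexity\\ of the Infinite-Range Gaussian Spin Glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the scale up to which the complexity profile of the infinite-range Gaussian spin glass is free of oscillations. Let the interaction strength be a fixed fraction $0<g<1$ of its critical value, and let the number of spins $n$ tend to infinity. With probability tending to one, the profile first becomes negative at the scale $(1+o(1))k_*$, where $k_*\sim\ln n/|\ln (2g-g^2)|$. At scales $k$ between $k_*$ and $n^{1/3-\eta}$, for any small fixed $\eta>0$, it is asymptotically a centered Gaussian process, stationary in $\sqrt k$, multiplied by an exponentially decaying amplitude that does not depend on $n$. The number of its sign changes is at least of order $n^{1/6-\eta/2}$. The average over typical realizations stays positive at all these scales, so the oscillations are lost in the averaged profile. With an explicit formula for $k_*$, the results extend towards the transition as long as $1-g\ge n^{-1/3+2\eta}$.
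\end{abstract}
\maketitle

The entropy of a system measures how much information is needed to describe it, but not how that information is shared among its parts. The complexity profile $C_n(k)$ supplies this by measuring the information shared by at least $k$ of $n$ variables \cite{BarYam}. It can be negative and can oscillate with $k$. Such oscillations have been read as the mark of constraints that act on many variables at once \cite{Emergence}.

Metzler and Bar-Yam \cite{MB} computed the profile for Gaussian spins with various interactions. They found positive, decreasing profiles for ferromagnets and oscillating ones for frustrated antiferromagnets. The infinite-range spin glass was the surprising case. Although half of its cycles are frustrated, its profile, computed for $16$ spins and averaged over $100$ realizations, was positive and decreasing. They concluded that random frustrated interactions produce no oscillations, and based on this a distinction between frustration of the interactions and frustration of the variables. We know of no later analysis of this profile for large $n$.

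The purpose of this paper is to find how far that conclusion holds. At a fraction $g$ of the critical interaction strength, the profile has two competing parts. Up to powers of $k$, trees in the interaction graph contribute a positive term $ng^{2k}$, and cycles with trees attached contribute a term of random sign and size $[g/(2-g)]^k$. The second term lacks the factor $n$, but it decays more slowly for every $0<g<1$. For fixed $g$ it takes over at a scale of order $\ln n$. We locate this scale, obtain the limiting law of the profile from there almost up to $n^{1/3}$, and derive a lower bound on the number of sign changes. The amplitude of these oscillations is small, unlike that in the infinite-range antiferromagnet, and our results do not conflict with the numerical curves of Ref.~\cite{MB}.

Several of our tools are known. Gaussian information measures have been expanded in closed walks in Refs.~\cite{Barnett,Caprioglio,Menesse}; the last two weight a walk on the correlation matrix by the number of variables it visits. We use the corresponding expansion in the interaction matrix, familiar from loop measures \cite{LeJan}. The role of cycles in the fluctuations of spin glasses goes back to Aizenman, Lebowitz and Ruelle \cite{ALR}. Our reduction of diagrams follows Okounkov \cite{Okounkov} and Feldheim and Sodin \cite{FS}. The known limit theorems for traces of random matrices \cite{SS,FS} do not give the law of the profile, because the profile is not a function of the eigenvalues, and the walks that dominate it form an exponentially small part of the traces.

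Section \ref{SEC-Formalism} recalls the formalism and rewrites it in terms of walks. Sec.~\ref{SEC-Model} defines the spin glass and states the results. Sec.~\ref{SEC-Diagrams} estimates all cumulants of the profile. Sec.~\ref{SEC-Regimes} applies these estimates to the different ranges of scales, and Sec.~\ref{SEC-Summary} compares and interprets the outcomes.

\section{Multiscale complexity formalism}
\label{SEC-Formalism}

Consider $n$ Gaussian spins with interaction matrix $\mathbf J=-\mathbf 1+a\W$, where $a>0$ and $\W$ is symmetric with zero diagonal. Their covariance matrix is $\mathbf R=(\mathbf 1-a\W)^{-1}$. Let $Q(n,j)$ be the sum, over all sets $S$ of $j$ spins, of the entropy of the spins outside $S$. The profile is \cite{BarYam,MB}
\be
C_n(k)=\sum_{j=0}^{k-1}\gamma_j\,Q(n,j),\qquad
\gamma_j=(-1)^{k-j-1}\binom{n-j-1}{k-j-1}=\binom{k-n-1}{k-j-1}.
\ee
We always take $k\ge2$, since $C_n(1)$ depends on the units of the spins.

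Suppose that $a\|\W\|<1$ in operator norm, and let $\W_S$ be the submatrix with rows and columns in $S$. Jacobi's identity gives $\Det\mathbf R_{S^c}=\Det\mathbf R\,\Det(\mathbf 1-a\W_S)$. The entropy of the spins outside $S$ is therefore
\be
\frac{n-|S|}{2}\ln(2\pi e)+\sum_{m\ge1}\frac{a^m}{2m}\left(\tr\W^m-\tr\W_S^m\right).
\label{entropy}
\ee
Each trace is a sum over closed walks. A walk that visits $r$ different spins occurs in $Q(n,j)$ with multiplicity $\binom nj-\binom{n-r}{j-r}$. By Vandermonde's identity,
\be
\sum_{j=0}^{k-1}\gamma_j\binom{n-r}{j-r}=
\begin{cases}1&\text{for }0\le r<k,\\ 0&\text{for }r\ge k.\end{cases}
\ee
The walk thus contributes to $C_n(k)$ exactly when $r\ge k$. The first term of Eq.~(\ref{entropy}) behaves like $n$ walks with $r=1$ and drops out. We obtain
\be
C_n(k)=\sum_{m\ge k}\frac{a^m}{2m}Z_m(k),\qquad
Z_m(k)=\sum_{\substack{i_1,\dots,i_m\\ |\{i_1,\dots,i_m\}|\ge k}}W_{i_1i_2}W_{i_2i_3}\cdots W_{i_mi_1}.
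\label{walks}
\ee
The same calculation shows that $Z_m(k)=\tr\W^m-\sum_{|S|<k}\gamma_{|S|}\tr\W_S^m$, and hence
\be
|Z_m(k)|\le n\|\W\|^m+n^{k+1}\max_{|S|<k}\|\W_S\|^m.
\label{crude}
\ee

\section{Infinite-range spin glass}
\label{SEC-Model}

As in Ref.~\cite{MB}, the entries $W_{ij}$ with $i<j$ are now independent Gaussians of mean $0$ and variance $1$. Angular brackets denote averages over them. For large $n$ the transition to unbounded spins occurs near $a=1/(2\sqrt n)$, so we write
\be
a=\frac{g}{2\sqrt n},\qquad \eps=1-g,\qquad \rho=\frac{g}{2-g}.
\ee
We fix $0<\eta<1/6$ and let $n\to\infty$. The parameter $g$ may depend on $n$. Throughout, we assume
\be
n^{-1/3+2\eta}\le\eps\le1-\eta,\qquad 2\le k\le K=\lfloor n^{1/3-\eta}/\eps\rfloor.
\label{range}
\ee
Every fixed $0<g<1$ is covered by taking $\eta$ small. The spins are bounded with probability tending to one, and the value assigned to $C_n(k)$ otherwise is irrelevant.

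The contribution of trees will be $nT_k$, where
\be
T_k=\sum_{l\ge k}t_l,\qquad t_l=\frac{(g/2)^{2l-2}}{4l(l-1)}\binom{2l-2}{l-1}.
\ee
The contribution of cycles will have amplitude $\sigma_k$ and will be stationary in a variable $\tau_k$, where
\be
\tau_k=2\eps\sqrt{\frac kg},\qquad
H_k=\sum_{l\ge k}\frac{\rho^l}{l},\qquad
\sigma_k^2=\frac{\tau_kH_k^2}{4\sqrt{2\pi}}.
\ee
The two exchange roles at the scale
\be
k_*=\frac{\ln(n\eps^3)}{|\ln(1-\eps^2)|}.
\label{kstar}
\ee
This is of order $\eps^{-2}\ln n$, so $k_*/K\to0$. We will prove the following four statements under the assumptions (\ref{range}).

\begin{itemize}
\item[(A)] \emph{Small scales.} Fix $0<\delta<1$. With probability tending to one, $C_n(k)=(1+o(1))\,nT_k$ uniformly for $2\le k\le(1-\delta)k_*$.

\item[(B)] \emph{Large scales.} Fix $f$, and let $k_1,\dots,k_f\in[k_*,K]$ depend on $n$ in such a way that $|\tau_{k_i}-\tau_{k_j}|\to d_{ij}\in[0,\infty]$. Then the variables $C_n(k_i)/\sigma_{k_i}$ converge jointly in distribution to Gaussians of mean $0$ and covariances $\exp(-d_{ij}^2/2)$. In particular, each is negative with probability tending to $1/2$.

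\item[(C)] \emph{Sign changes.} If $k_-$ is the smallest $k\ge2$ with $C_n(k)<0$, then $k_-/k_*\to1$ in probability. For fixed $0<\delta<1$, with probability tending to one, the number of sign changes of $C_n(2),\dots,C_n(K)$ is at least
\be
(1-\delta)\,\frac2\pi\sqrt{\frac{1-g}{g}}\;n^{1/6-\eta/2}.
\label{count}
\ee

\item[(D)] \emph{Average.} For the event $\Ev$ defined below, whose probability tends to one, the conditional average satisfies $\langle C_n(k)\mid\Ev\rangle=(1+o(1))\,nT_k$ uniformly for $2\le k\le K$.
\end{itemize}

Statements (A)--(C) also hold for $a=ga_c$, where $a_c$ is the exact transition point of the individual realization.

In the proofs, $c$ and $B$ denote positive constants that may change from line to line. They, and the constants implied by $O$, $\lesssim$ and $\asymp$, depend only on $\eta$ and on the order of the moment or cumulant in question. All estimates are uniform in the range (\ref{range}).

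The first step is to discard very long walks. Put
\be
M=n^{1/3-\eta/2},\qquad L=\lfloor M/(4\eps)\rfloor,
\ee
so that $L/K\asymp n^{\eta/2}$ and $L\le n^{2/3-5\eta/2}$. Let $\Ct(k)$ be the sum of the terms with $m\le L$ in Eq.~(\ref{walks}). It is a polynomial in $\W$. Let $\Ev$ be the event that
\be
a\|\W\|\le1-\eps/2\qquad\text{and}\qquad a\|\W_S\|\le1/2\quad\text{for all }|S|\le K.
\ee

For a $q\times q$ matrix from the Gaussian orthogonal ensemble with off-diagonal variance $1$, the mean of the largest eigenvalue is at most $2\sqrt q$ \cite{DS}. By Jensen's inequality this remains true when the diagonal is removed. Gaussian concentration then gives $P(\|\W_S\|>2\sqrt{|S|}+x)\le2e^{-x^2/4}$. For large $n$ it follows that
\be
P(\Ev^c)\le2e^{-\eps^2n/4}+2n^Ke^{-n/16}\le e^{-cM}.
\label{event}
\ee
On $\Ev$, Eq.~(\ref{crude}) yields
\be
|C_n(k)-\Ct(k)|\le\sum_{m>L}\left[n(1-\eps/2)^m+n^{K+1}2^{-m}\right]\le e^{-cM}.
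\label{truncation}
\ee
Since $\eps K=o(M)$, both $T_k$ and $H_k$ are at least $e^{-o(M)}$. Errors of size $e^{-cM}$ are therefore negligible, and it suffices to prove (A) and (B) for $\Ct$.

\section{Diagram expansion}
\label{SEC-Diagrams}

\subsection{Gluings}

We represent a closed walk of length $m$ by an $m$-gon with a marked corner and direction. For $i\ne j$ we have $\langle W_{ij}W_{i'j'}\rangle=\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}$. By Wick's theorem, the average of a product of $f$ walks is a sum over \emph{gluings} of $f$ numbered polygons: the sides are paired, and each pair is glued in one of its two directions.

A gluing $G$ is a graph drawn on a closed, possibly nonorientable surface, with the polygons as its faces. If it has $V$ vertices and $E$ edges, we call $\nu=E-V$ its excess. The sum over spin indices assigns a label from $\{1,\dots,n\}$ to each vertex. Let $p_G$ be the probability that independent uniform labels differ at the two ends of every edge and take at least $k_i$ values around face $i$, for every $i$. The number of admissible labelings is $p_Gn^V$, and it factorizes over the connected components of $G$. With $s=g/2$, the joint cumulant of $\Ct(k_1),\dots,\Ct(k_f)$ is therefore exactly
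\be
\kappa(k_1,\dots,k_f)=\sum_{m_1,\dots,m_f\le L}\ \sum_{G\text{ connected}}p_G\,n^{-\nu}\prod_{i=1}^f\frac{s^{m_i}}{2m_i}.
\label{cumulant}
\ee
All terms are nonnegative.

Clearly $p_G=0$ if some face $i$ has fewer than $k_i$ distinct vertices. For a converse, put
\be
\mu_k=\min(k,1/\eps),\qquad \Delta_k=\lfloor n^{-\eta}\mu_k\rfloor .
\ee
If no edge of $G$ is a loop, and each face $i$ has at least $k_i+\Delta_{k_i}$ distinct vertices, then
\be
p_G=1-o(1).
\label{labels}
\ee
Indeed, the probability that some edge has equal labels at its ends is at most $fL/n$. Among $k+\Delta_k$ given vertices, the mean number of pairs with equal labels is at most $2k^2/n$. At least $\Delta_k+1$ such pairs are needed to leave fewer than $k$ values. By Markov's inequality this has probability at most $2n^{\eta-1}\max(K,\eps K^2)$, which tends to zero because $K\le n^{2/3}$ and $\eps K^2\le n^{1-4\eta}$.

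\subsection{Trees}

A connected gluing has $\nu\ge-1$, with equality only for trees. A tree has one face, so trees contribute only to the mean. There are $\frac1l\binom{2l-2}{l-1}$ gluings of a $(2l-2)$-gon into a tree with $l$ vertices. Their total weight without the factor $p_G$ is $nt_l$. We have
\be
t_l\asymp g^{2l}l^{-5/2},\qquad
g^2\left(1-\frac3l\right)\le\frac{t_{l+1}}{t_l}=g^2\,\frac{(l-1)(2l-1)}{2l(l+1)}\le g^2.
\label{tl}
\ee
Hence $T_{k+\Delta_k}\ge(1-5n^{-\eta})T_k$, and the terms with $2l-2>L$ sum to at most $e^{-cM}$. By Eq.~(\ref{labels}), trees contribute $(1+o(1))\,nT_k$ to $\kappa(k)$.

\subsection{Cores}

If $\nu\ge0$, we repeatedly remove vertices of degree one. What remains is the \emph{core}. Suppose that a face of the core has $j$ sides, and that the trees removed from its $j$ corners had $b$ edges in total. The original face then had $m=j+2b$ sides and at most $l=j+b$ distinct vertices. The number of sequences of $j$ rooted plane trees with $b$ edges in total is $\frac jl\binom{l+b-1}{b}$, so their weight is
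\be
\frac jl\binom{l+b-1}{b}s^{l+b}=\frac jl\,\rho^l\,P(X_l=j).
\label{forest}
\ee
Here we used $\rho=s/(1-s)$, and $X_l$ is a random walk of $l$ independent steps, each equal to $1-i$ with probability $(1-s)s^i$ for $i=0,1,\dots$. The mean and variance of a step are
\be
v=1-\rho=\frac{2\eps}{1+\eps},\qquad w^2=\rho(1+\rho)=\frac{2g}{(1+\eps)^2}\asymp1 .
\ee
Summing Eq.~(\ref{forest}) over the values of $l$ that can contribute, we define the weight of a core face by
\be
u_k(j)=j\sum_{l=k}^{L}\frac{\rho^l}{l}P(X_l=j),\qquad j\ge1.
\label{u}
\ee

A face with $m$ sides can be marked in $2m$ ways. Counting in two ways the diagrams in which both the original faces and the core faces are marked, we see that the factor $1/(2m_i)$ in Eq.~(\ref{cumulant}) becomes $1/(2j_i)$ for the core. The gluings with $\nu\ge0$ thus contribute at most
\be
\sum_{\text{marked cores}}n^{-\nu}\prod_{i=1}^f\frac{u_{k_i}(j_i)}{2j_i}.
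\label{cores}
\ee

With $\lambda_k=1+\eps\sqrt k$, the weights obey
\be
\sum_j\frac{u_k(j)}{j}\le H_k,\qquad
\sum_ju_k(j)\lesssim MH_k,\qquad
\max_ju_k(j)\lesssim\lambda_kH_k .
\label{ubounds}
\ee
The first bound is immediate. The second holds because the mean of $|X_l|$ is at most $vL+w\sqrt L\lesssim M$. For the third, note that the negative binomial law of $X_l$ is unimodal, with a mode $j_0\in[vl,vl+2]$ and maximum $O(l^{-1/2})$. Unimodality gives $|j-j_0|\,P(X_l=j)\le1$, so
\be
jP(X_l=j)\lesssim\lambda_l .
\label{mode}
\ee
Now $\lambda_l\le\lambda_k+\eps(l-k)$. With weights proportional to $\rho^l/l$ on $l\ge k$, the mean of $l-k$ is at most $\rho/(1-\rho)\le1/\eps$. This proves the third bound.

Finally, $u_k(j)=0$ for $j>L$. For $M<j\le L$ and $l\le L$ we have $j-vl\ge j/2$. The steps are bounded above by $1$, so Bernstein's inequality gives $P(X_l\ge j)\le e^{-cj^2/L}$. Since $M^2/L\ge n^{3\eta/2}$, the factor $j$ in Eq.~(\ref{u}) can be absorbed in the exponential:
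\be
u_k(j)\le H_k\,e^{-cj^2/L}\qquad\text{for }j>M.
\label{utail}
\ee

\subsection{Single cycles}

A core with $\nu=0$ is a cycle, whose neighborhood on the surface is either a M\"obius band or an annulus. In the first case there is one face, with an even number $j$ of sides, and one gluing for each such $j$. By Eq.~(\ref{ubounds}), these cores contribute at most $H_k$ to $\kappa(k)$.

In the second case there are two faces with $j$ sides each, and $2j$ gluings. These cores contribute to $\kappa(k,k')$ an amount $A(k,k')$ with
\be
A(k,k')\le\sum_j\frac{u_k(j)u_{k'}(j)}{2j}\lesssim\min(\lambda_k,\lambda_{k'})H_kH_{k'}.
\label{Aupper}
\ee
Let $u_k^-$ be defined as in Eq.~(\ref{u}), but keeping only $j\ge2$ and $k+\Delta_k\le l\le L/2$. The corresponding gluings have no loop edges, and their faces have exactly $l$ distinct vertices and at most $L$ sides. Eq.~(\ref{labels}) therefore gives
\be
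A(k,k')\ge(1-o(1))\sum_j\frac{u^-_k(j)u^-_{k'}(j)}{2j}.
\label{Alower}
\ee

\subsection{Several cycles}

For $\nu\ge1$ we sum in Eq.~(\ref{cores}) over unmarked cores and omit the factors $1/(2j_i)$. This can only increase the sum. Erasing the vertices of degree two turns a core into a \emph{skeleton} with $q$ edges and $q-\nu$ vertices. All its degrees are at least three, so $\nu<q\le3\nu$. The core is determined by its skeleton and the lengths of the $q$ edges.

There are at most $B^\nu\nu!$ skeletons of excess $\nu$ with $f$ numbered faces. To see this, walk around a spanning tree and record whether each of the $2q$ half-edges leads up the tree, leads down it, or lies outside it. This gives at most $3^{2q}$ possibilities. The $2\nu+2$ half-edges outside the tree can be paired, with or without a twist, in $(2\nu+1)!!\,2^{\nu+1}$ ways, and the faces can be numbered in $f!$ ways.

Consider first the cores with $j_i\le M$ for all $i$, and suppose without loss of generality that $k_1$ is the smallest scale. Choose a spanning tree of the dual graph of the skeleton, rooted at face $1$. Working inward from its leaves, the lengths of its $f-1$ edges are determined by $j_2,\dots,j_f$ and the other $q-f+1$ lengths. The latter are positive integers with sum at most $fM$, so they can be chosen in at most $(fM)^{q-f+1}/(q-f+1)!$ ways. We apply the third bound of Eq.~(\ref{ubounds}) to face $1$ and the second to the other faces. Since $\nu!/(q-f+1)!\le(3\nu)^f$, the total is at most
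\be
\lambda_{k_1}\prod_iH_{k_i}\sum_{\nu\ge1}\left(\frac{BM^3}{n}\right)^{\nu}
\lesssim n^{-\eta}\lambda_{k_1}\prod_iH_{k_i}.
\ee
For $f=1$ we can instead choose $j_1$ and $q-1$ of the lengths, and use the second bound. This gives $O(n^{-\eta}H_{k_1})$, without the factor $\lambda_{k_1}$.

Consider next the cores whose largest face has $j$ sides, with $M<j\le L$. Here $\nu<q\le fj$, so the lengths can be chosen in at most $(fj)^q/q!\le(3fj)^{3\nu}/(3\nu)!$ ways. The sum of $n^{-\nu}$ over these cores is at most
\be
\sum_{\nu\ge1}\frac{(Bj^3/n)^\nu}{(2\nu)!}\le\exp\left(B j^{3/2}n^{-1/2}\right).
\ee
The exponent is $o(j^2/L)$, because $L/\sqrt{Mn}\to0$. We apply Eq.~(\ref{utail}) to the largest face and the third bound of Eq.~(\ref{ubounds}) to the others. After summing over $j$, these cores contribute at most $e^{-cM^2/L}\prod_iH_{k_i}$.

Collecting all cases, we have shown
\begin{align}
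\kappa(k)&=(1+o(1))\,nT_k+O(H_k),\label{k1}\\
\kappa(k,k')&=A(k,k')+O\left(n^{-\eta}H_kH_{k'}\sqrt{\lambda_k\lambda_{k'}}\right),\label{k2}\\
\kappa(k_1,\dots,k_f)&=O\Big(n^{-\eta}\prod_iH_{k_i}\sqrt{\lambda_{k_i}}\Big)\qquad\text{for }f\ge3.\label{k3}
\end{align}

\section{Application to Specific Regimes}
\label{SEC-Regimes}

\subsection{Few spins and weak interactions}

A minimal case, outside the range (\ref{range}), already shows the mechanism. For fixed $n\ge3$ and $a\to0$, Eq.~(\ref{walks}) gives $C_n(k)=a^kZ_k(k)/(2k)+O(a^{k+1})$. For three spins, $C_3(3)=a^3W_{12}W_{23}W_{31}+O(a^4)$, which is negative when the triangle is frustrated. In general $Z_k(k)$ is almost surely nonzero, and replacing $\W$ by $-\W$ reverses the sign of $Z_k(k)Z_{k+1}(k+1)$. In this limit, any two consecutive scales have opposite signs with probability $1/2$. For large $n$ at fixed $g$, trees mask this effect at small scales.

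\subsection{Small scales}

Let $k\le(1-\delta)k_*$. Keeping the first $\lceil\mu_k\rceil$ terms of $T_k$ and using Eq.~(\ref{tl}), we find $T_k\gtrsim\mu_kg^{2k}k^{-5/2}$. Also $H_k\lesssim\rho^k(\mu_k/k)\ln n$. For $k\ge1/\eps$ this follows from the geometric series, and for $k<1/\eps$ it follows from $H_k\le|\ln(1-\rho)|$ and $\rho^k\gtrsim1$. The decay rates are related by
\be
g^2/\rho=1-\eps^2 .
\ee
Since $k\lesssim\eps^{-2}\ln n$, the definition of $k_*$ gives
\be
\frac{H_k\sqrt{\lambda_k}}{nT_k}\lesssim(\ln n)^3\,\frac{(1-\eps^2)^{-k}}{n\eps^3}
\le(\ln n)^3(n\eps^3)^{-\delta}\le n^{-5\eta\delta}
\label{small}
\ee
for large $n$. By Eq.~(\ref{k1}), the mean of $\Ct(k)$ is then $(1+o(1))\,nT_k$. By Eqs.~(\ref{Aupper}), (\ref{k2}) and (\ref{k3}), its central moment of order $2r$ is $O(H_k^{2r}\lambda_k^r)$. A deviation from the mean larger than $n^{-\eta\delta}nT_k$ therefore has probability $O(n^{-8\eta\delta r})$. Taking $r$ large and summing over $k$ proves (A).

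\subsection{Large scales}

Let $k_*\le k\le K$. Now $\eps^2k\to\infty$, so that $H_k\asymp\rho^k/(\eps k)$, $\lambda_k\asymp\tau_k\to\infty$ and $\sigma_k\asymp H_k\sqrt{\lambda_k}$. Eq.~(\ref{tl}) gives $T_k\lesssim g^{2k}k^{-5/2}/\eps$, and hence
\be
\frac{nT_k}{H_k}\lesssim(\eps^2k)^{-3/2}(1-\eps^2)^{k-k_*}\to0 .
\label{large}
\ee
By Eqs.~(\ref{k1}) and (\ref{k3}), the means of the variables $\Ct(k_i)/\sigma_{k_i}$ and all their joint cumulants of order at least three tend to zero. It remains to evaluate $A(k,k')$.

We regard functions of $j$ as vectors in $\ell^2(\mathbb Z)$. Put $y_l(j)=\sqrt{j/2}\,P(X_l=j)$ for $j\ge1$, and $y_l(j)=0$ otherwise. Then
\be
\frac{u_k(j)}{\sqrt{2j}}=\sum_{l=k}^L\frac{\rho^l}{l}\,y_l(j),
\ee
and $\|y_l\|^2\lesssim\lambda_l$ by Eq.~(\ref{mode}). The terms with $l>k+k^{1/4}/\eps$ have total norm $O(e^{-ck^{1/4}}\sigma_k)$. Those with $l<k+\Delta_k$ have total norm $O(n^{-\eta}\sigma_k)$. Both groups also carry only a vanishing fraction of $H_k$.

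For the remaining $l$ we have $l/k\to1$ and $vl=vk+o(\sqrt k)$. Fix $x>0$. In the window $|j-vk|\le x\sqrt k$ we have $j=(1+o(1))vk$, and Stirling's formula gives
\be
P(X_l=j)=\frac{1+o(1)}{\sqrt{2\pi w^2k}}\exp\left(-\frac{(j-vk)^2}{2w^2k}\right).
\ee
Outside the window, Eq.~(\ref{mode}) and Chebyshev's inequality bound the sum of $y_l(j)^2$ by $O(\lambda_k/x^2)$. We let $n\to\infty$ and then $x\to\infty$, and use $\tau_k=v\sqrt{2k}/w$. The result is
\be
\frac{u_k(j)}{\sigma_k\sqrt{2j}}=\psi_k(j)+o(1)\quad\text{in }\ell^2,\qquad
\psi_k(j)=(\pi w^2k)^{-1/4}\exp\left(-\frac{(j-vk)^2}{2w^2k}\right).
\ee
The same holds for $u_k^-$, which omits only terms that we have discarded.

The upper and lower bounds (\ref{Aupper}) and (\ref{Alower}) therefore agree:
\be
\frac{A(k,k')}{\sigma_k\sigma_{k'}}=\sum_j\psi_k(j)\psi_{k'}(j)+o(1).
\ee
The summand is unimodal and its maximum tends to zero, so the sum may be replaced by an integral. With $\tau=\tau_k$ and $\tau'=\tau_{k'}$, that integral is
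\be
\sqrt{\frac{2\tau\tau'}{\tau^2+\tau'^2}}\;
\exp\left(-\frac{(\tau-\tau')^2}{4}\,\frac{(\tau+\tau')^2}{\tau^2+\tau'^2}\right).
\ee
As $\tau,\tau'\to\infty$ with $|\tau-\tau'|\to d\in[0,\infty]$, it tends to $e^{-d^2/2}$. By Eq.~(\ref{k2}), all joint cumulants now converge to those of the stated Gaussian vector, which proves (B).

\subsection{Sign changes}

Fix $\delta,h>0$, and let $k'$ be an integer with $(1+\delta)k_*\le k'\le K$. The number $N=\lfloor(\tau_{k'}-\tau_{k_*})/h\rfloor$ tends to infinity. For $0\le i\le N$, let $k_i$ be the smallest integer with $\tau_{k_i}\ge\tau_{k_*}+ih$. Since $\tau_{k+1}-\tau_k\lesssim k^{-1/2}$, we have $\tau_{k_i}=\tau_{k_*}+ih+o(1)$ uniformly in $i$.

For $i<N$, let $\chi_i$ be $1$ if $C_n(k_i)C_n(k_{i+1})<0$ and $0$ otherwise. Two centered Gaussians with correlation $z$ have opposite signs with probability $(\arccos z)/\pi$. Statement (B) holds along every sequence of scales, so it implies
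\be
\langle\chi_i\rangle\to\frac1\pi\arccos e^{-h^2/2}
\label{arccos}
\ee
uniformly in $i$. For the same reason, the covariance of $\chi_i$ and $\chi_{i'}$ tends to zero uniformly for $|i-i'|\ge\sqrt N$. By Chebyshev's inequality, $N^{-1}\sum_i\chi_i$ converges in probability to the limit in Eq.~(\ref{arccos}). For small $h$ this limit is asymptotic to $h/\pi$.

Since $h$ is arbitrary, the number of sign changes between $k_*$ and $k'$ is, with probability tending to one, at least
\be
(1-o(1))\,\frac{\tau_{k'}-\tau_{k_*}}{\pi}.
\ee
Taking $k'=\lceil(1+\delta)k_*\rceil$ shows that a negative value occurs by that scale, while (A) excludes one up to $(1-\delta)k_*$. Taking $k'=K$ gives Eq.~(\ref{count}). This proves (C).

\subsection{Disorder average}

By Eqs.~(\ref{Aupper}), (\ref{k1}) and (\ref{k2}), $\langle\Ct(k)^2\rangle\lesssim n^2$. Eqs.~(\ref{event}) and (\ref{truncation}) and the Cauchy--Schwarz inequality then give $\langle C_n(k)\mid\Ev\rangle=\kappa(k)+O(e^{-cM})$. All terms of Eq.~(\ref{cumulant}) are nonnegative, so the trees alone show that $\kappa(k)\ge(1-o(1))\,nT_k$.

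For the opposite bound, note that $\langle Z_m(k)\rangle\le\langle\tr\W^m\rangle$. The left side vanishes unless $m=2l-2$ with $l\ge k$, since a connected gluing with at least $k$ vertices has at least $k-1$ edges. Wigner's moment formula, as extended by Sinai and Soshnikov \cite{SS}, states that
\be
\langle\tr\W^{2l-2}\rangle=(1+o(1))\,\frac{n^l}{l}\binom{2l-2}{l-1}\qquad\text{whenever }l=o(n^{2/3}).
\ee
It applies to all $2l-2\le L$ and gives $\kappa(k)\le(1+o(1))\,nT_k$. This proves (D).

\subsection{Transition point of a single realization}

The exact transition point is $a_c=1/\Lambda$, where $\Lambda$ is the largest eigenvalue of $\W$. By Soshnikov's theorem \cite{Soshnikov}, in the form of Theorem I.1.3 of Ref.~\cite{FS}, the variable $n^{1/6}(\Lambda-2\sqrt n)$ converges in distribution. With probability tending to one, we therefore have $ga_c=ae^\theta$ with $|\theta|\le\theta_0=n^{-2/3+\eta}$. Since $\theta_0=o(\eps)$, the bound $e^{-cM}$ in Eq.~(\ref{truncation}) remains valid for all such $\theta$.

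Replacing $a$ by $ae^\theta$ changes $\Ct(k)$ by at most
\be
Y_k=\sum_{i\ge1}\frac{\theta_0^i}{i!}\,\Big|\sum_{m\le L}m^i\frac{a^m}{2m}Z_m(k)\Big| .
\ee
Every product of the polynomials $Z_m(k)$ has a nonnegative average. The moment of order $2r$ of the inner sum is thus at most $L^{2ri}\langle\Ct(k)^{2r}\rangle$, and Minkowski's inequality gives
\be
\langle Y_k^{2r}\rangle^{1/2r}\le(e^{L\theta_0}-1)\langle\Ct(k)^{2r}\rangle^{1/2r}
\lesssim n^{-3\eta/2}\langle\Ct(k)^{2r}\rangle^{1/2r}.
\ee
In the range of (A), the last factor is $O(nT_k)$. Taking $r$ large shows that $Y_k\le n^{-\eta}nT_k$ for all these $k$ at once, with probability tending to one. In the range of (B), taking $r=1$ shows that $Y_k/\sigma_k\to0$ in probability. Hence (A) and (B) hold at interaction strength $ga_c$. So does (C), which was derived from them alone.

\section{Summary}
\label{SEC-Summary}

Table \ref{TAB} compares the regimes. Ref.~\cite{MB} lists the infinite-range spin glass as extensive and free of oscillations. In the range (\ref{range}), this description is correct for the average over typical realizations. For a single realization it is correct up to $(1-\delta)k_*$ and fails by $(1+\delta)k_*$, for every fixed $0<\delta<1$.

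\begin{table}[h]
\begin{tabular}{|l|l|l|l|l|}
\hline
{\bf Profile}&{\bf Scales}&{\bf Leading behavior}&{\bf Extensive}&{\bf Oscillations}\\
\hline
average on $\Ev$&$2\le k\le K$&$nT_k$&yes&no\\
one realization&$2\le k\le(1-\delta)k_*$&$nT_k$&yes&no\\
one realization&$k_*\le k\le K$&$\sigma_k\times$ Gaussian process&no&yes\\
\hline
\end{tabular}
\caption{The spin-glass profile for $n\to\infty$, under the assumptions (\ref{range}).}
\label{TAB}
\end{table}

Beyond $k_*$ the average misses the size of the profile as well as its sign. By Eq.~(\ref{large}), the typical magnitude exceeds the average by a factor that grows exponentially with $k-k_*$. At half the critical interaction strength, for example, the average decays as $4^{-k}$ and the typical magnitude as $3^{-k}$, up to powers of $k$, and $k_*\approx3.5\ln(n/8)$. Approaching the transition postpones the oscillations to scales of order $\eps^{-2}\ln n$, but does not remove them anywhere in the range (\ref{range}).

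The oscillations do not come from a nearly exact constraint on the spins. For fixed $g$, the eigenvalues of the covariance matrix stay bounded away from $0$ and $\infty$ on $\Ev$, so no spin is almost determined by the others. They come from the imbalance between frustrated and unfrustrated cycles. Scale $k$ responds to cycles whose length is within about $\sqrt k$ of $(1-\rho)k$, and the sign is renewed whenever this window has moved by its own width. Frustration of the interactions is therefore enough to make the profile change sign repeatedly.

We have not treated scales above $K$, which include those of order $n$, or interaction strengths closer to the transition than Eq.~(\ref{range}) allows. For the number of sign changes we have proved only a lower bound. If its square-root growth persists to the largest scales, the full profile changes sign at least of order $\sqrt n$ times at fixed $g$; this remains open.

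\end{document}
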